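# On the efficiency at maximum power of continuously monitored information engines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information engine tuned for maximum power may waste most of the information it collects. For the trap of fixed stiffness studied by Taghvaei et al., the efficiency tends to zero as the measurement becomes precise. We ask whether a sensor can force such waste when the potential may take any smooth shape. For an overdamped particle observed in white noise through any smooth, nonconstant, Lipschitz sensor, we prove that the steady-state efficiency at maximum power is at least $1/2$. At all but countably many noise levels it equals $2/(4-\alpha)$, where $\alpha$ is the local exponent with which maximal power decreases in the noise. Every value in $(1/2,1)$ occurs for a suitable high-dimensional sensor, so $1/2$ is the best dimension-free constant. For a fixed number of sensor channels, the sharp asymptotic lower bound on the harmonic mean of this efficiency over a long range of noise levels is $2/3$.

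## I. Introduction

Carnot's efficiency is reached by engines that run infinitely slowly, and finite-time thermodynamics has therefore concentrated on the efficiency at maximum power [2]. Near equilibrium this is at most half the Carnot value $\eta_C$ [3]. For low-dissipation cycles, which include overdamped Brownian engines, it is at most $\eta_C/(2-\eta_C)$ [4], [5].

Szilard's engine [6] runs on information, and its efficiency $\eta$ is the work output divided by $k_BT$ times the information acquired. Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou [1] derived the balance between work, information and dissipation for an overdamped particle watched continuously through a nonlinear sensor. They then maximized power for a linear sensor and a harmonic trap of fixed stiffness. The resulting efficiency tends to zero with the measurement noise, as it does in the model of Sandberg et al. [7].

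Other models give the value $1/2$. Bauer, Abreu and Seifert [8] found it for repeated Gaussian readings in a harmonic trap of adjustable stiffness, and asked whether general bounds exist. It also appears in the recent harmonic engine of [9]. For autonomous engines in linear response it is an upper bound [10], while the trade-offs in [11] limit power near efficiency one. A quantum Szilard engine with finite measurement time can exceed $\eta_C/(2-\eta_C)$ [12]. We know of no earlier lower bound that covers arbitrary sensors.

The present work fixes the sensor in the model of [1], frees the potential, and asks how low the sensor can push the efficiency at maximum power. Let $P^*(\sigma)$ be the maximal steady-state power at noise level $\sigma$, over all smooth feedback potentials with finite mean-square force. For every smooth, nonconstant, Lipschitz sensor, we show that an engine with steady-state power $P>0$ and efficiency $\eta\le 1/2$ satisfies
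$$\boxed{P\le 4\eta(1-\eta)\,P^*(\sigma)}$$
Hence the efficiency at maximum power $\eta^*$ is at least $1/2$. Outside a countable set of noise levels, it is determined by the power curve alone:
$$\boxed{\eta^*=\frac{2}{4-\alpha},\qquad \alpha=-\frac{d\log P^*}{d\log\sigma}}$$
To show that $1/2$ cannot be improved uniformly in the dimension, we determine the asymptotic maximal power of a sensor with many pixels.

The lower bound combines two known ideas. One is to replay a Fokker–Planck evolution at a different speed [13], which we apply to the nonlinear filter. The other is Blackwell's observation that a precise sensor can imitate a noisy one [14]. An engine slowed down needs only a noisier sensor, so slowing down is always possible. It raises the power whenever more than half of the information is being dissipated.

Sections II and III set up the filter and the thermodynamic model. Section IV constructs a Szilard cycle and estimates the maximal power. Section V proves the efficiency bounds, including a version with two heat baths. Section VI proves sharpness, and Section VII lists what remains open.

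## II. Preliminaries on nonlinear filtering

We choose units in which the friction coefficient and $k_BT$ equal one and the resting potential is $\Phi(x)=|x|^2/2$ on $\mathbb R^d$. Its equilibrium density $p_0$ is the standard Gaussian. Throughout, a *sensor* is a smooth, nonconstant, globally Lipschitz map $h:\mathbb R^d\to\mathbb R^m$. The particle and the record obey
$$dX_t=-\nabla U_t(X_t)\,dt+\sqrt2\,dB_t,\qquad dZ_t=a_t h(X_t)\,dt+\sigma\,dV_t, \tag{1}$$
where $X_0\sim p_0$ and $B,V$ are independent Brownian motions.

A *protocol* consists of a duration $t_f$, a deterministic piecewise constant gain $a_t\in[0,1]$, and a potential $U_t(x)$. The potential is a measurable non-anticipating functional of $Z$ and of an independent random seed $R$. We require it to be *regular*: almost surely smooth in $x$, with each $x$-derivative locally bounded in $(t,x)$. Write $\mathcal G_t$ for the filtration generated by $R$ and $Z$. In [1] the gain is one and there is no seed. Neither addition changes the maximal power (Proposition III.2).

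Solutions of (1) are constructed by a change of measure. Under $\mathbb Q$, let $X_0$, $B$, $R$ and the standard Brownian motion $Z/\sigma$ be independent. Solve the first equation in (1) up to explosion, and set
$$\Lambda_t=\exp\Big(\frac1{\sigma^2}\int_0^t a\,h(X)\cdot dZ-\frac1{2\sigma^2}\int_0^t a^2|h(X)|^2ds\Big)$$
before explosion and $\Lambda_t=0$ afterwards. The protocol is *admissible* if $\mathbb E_{\mathbb Q}\Lambda_{t_f}=1$ and $\mathbb E\int_0^{t_f}|\nabla U_t(X_t)|^2dt<\infty$, where $\mathbb E$ refers to $\mathbb P=\Lambda_{t_f}\mathbb Q$. Then (1) holds under $\mathbb P$, and $\mathbb E\sup_t|X_t|^2<\infty$.

We use the following standard facts [15], [16]. Let $\zeta_n$ be the exit time from the ball of radius $n$, and define $\rho^n_t$ by $\int\phi\rho_t^n=\mathbb E_{\mathbb Q}[\phi(X_t)\Lambda_t1_{t<\zeta_n}\mid\mathcal G_t]$. In the ball, $\rho^n$ solves the Zakai equation
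$$d\rho=\nabla\cdot(\rho\nabla U+\nabla\rho)\,dt+\sigma^{-2}a\rho\,h\cdot dZ \tag{2}$$
with zero boundary values. Division by $\exp(\sigma^{-2}h\cdot\int_0^t a\,dZ)$ turns (2), path by path, into a linear parabolic equation with principal part $\Delta$ and regular coefficients. The maximum principle and interior regularity therefore apply.

For an admissible protocol, the increasing limit $\rho$ of the $\rho^n$ is thus a positive solution of (2), continuous in $(t,x)$ together with its $x$-derivatives. We call it the unnormalized filter. Its mass is the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_t$. Its normalization $p_t$ is the conditional density of $X_t$ and satisfies
$$dp=-\nabla\cdot(pv)\,dt+\sigma^{-2}a\,p\,(h-\hat h)\cdot d\xi,\qquad v=-\nabla U-\nabla\log p. \tag{3}$$
Here $\langle\phi\rangle_t=\int\phi\,p_t\,dx$, $\hat h=\langle h\rangle$ and $d\xi=dZ-a\hat h\,dt$. The process $\xi/\sigma$ is a Brownian motion under $\mathbb P$.

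The next proposition lets us design the filter first and recover the potential afterwards.

**Proposition II.1.** *Let $\rho$ be positive, adapted to $\mathcal G_t$, and continuous together with its $x$-derivatives, with $\rho_0=p_0$ and $\mathbb E_{\mathbb Q}\int\rho_t=1$. Suppose that, for a regular adapted $\psi$,*
$$d\rho=-\nabla\cdot(\rho\nabla\psi)\,dt+\sigma^{-2}a\rho\,h\cdot dZ,\qquad 
\mathbb E_{\mathbb Q}\iint\big(|\nabla\psi|^2+|\nabla\log\rho|^2\big)\rho\,dx\,dt<\infty .$$
*Then $U=-\psi-\log\rho$ is admissible, its unnormalized filter is $\rho$, and $v=\nabla\psi$.*

*Proof.* The field $\rho$ solves (2) for this $U$, so $\rho^n\le\rho$ by the maximum principle. Under the probability $\mathbb P^n=\Lambda_{t_f\wedge\zeta_n}\mathbb Q$,
$$\mathbb E^n\int_0^{t_f\wedge\zeta_n}|\nabla U_t(X_t)|^2dt=\mathbb E_{\mathbb Q}\iint|\nabla U|^2\rho^n\le \mathbb E_{\mathbb Q}\iint|\nabla U|^2\rho<\infty .$$
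Thus $\sup_{t\le t_f\wedge\zeta_n}|X_t|$ is bounded in $L^2(\mathbb P^n)$ uniformly in $n$, and $\mathbb E_{\mathbb Q}\int\rho^n_t=\mathbb P^n(\zeta_n>t)\to1$. It follows that $\rho^n\uparrow\rho$ and that the protocol is admissible. ∎

## III. Stochastic thermodynamic model

The potential equals $\Phi$ before time $0$ and after time $t_f$. For potentials differentiable in time, the mean work input is $\mathbb E\int\partial_tU_t(X_t)\,dt$, with jumps included [1], [17]. Given enough integrability, Itô's formula for $U_t-\Phi$ and an integration by parts convert this into
$$\mathcal W=-\mathbb E\int_0^{t_f}\big\langle\nabla(U_t-\Phi)\cdot v_t\big\rangle_t\,dt. \tag{4}$$
Feedback potentials are usually not differentiable in time, so we take (4) as the definition. The information, the dissipation and the unspent free energy are
$$\mathcal I=\frac1{2\sigma^2}\mathbb E\int_0^{t_f}a^2\langle|h-\hat h|^2\rangle\,dt,\qquad 
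\mathcal D=\mathbb E\int_0^{t_f}\langle|v|^2\rangle\,dt,\qquad 
\mathcal K=\mathbb E\,\mathrm{KL}(p_{t_f}\|p_0).$$
The formula for $\mathcal I$ is Duncan's [18], as used in [1]. Its extension to feedback is due to [19].

**Proposition III.1.** *For every admissible protocol, $\mathcal I$, $\mathcal D$, $\mathcal K$ and $\mathbb E\int\langle|\nabla\log p|^2\rangle dt$ are finite, and*
$$-\mathcal W=\mathcal I-\mathcal D-\mathcal K. \tag{5}$$

*Remark III.1.* Identity (5) is from [1, Section V]. We include a proof because we need it for the whole admissible class.

*Proof.* The quantity $\mathcal I$ is finite because $h$ has linear growth. Put $f=p/p_0$ and $u=U-\Phi$, so that $v=-\nabla u-\nabla\log f$. Choose $\theta_n\in C_c^\infty(0,\infty)$ with $0\le\theta_n\uparrow1$, and define $\beta_n$ by $\beta_n''(y)=\theta_n(y)/y$ and $\beta_n(1)=\beta_n'(1)=0$. Each $\beta_n'$ is bounded, and $\beta_n(y)\uparrow y\log y-y+1$.

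Let $\chi(x)=\chi_1(x/L)$ be a standard cutoff, equal to one for $|x|\le L$. By (3) and Itô's formula,
$$\mathbb E\int\chi\beta_n(f_{t_f})p_0=\mathbb E\int\Big\langle\chi\,\theta_n(f)\Big[v\cdot\nabla\log f+\frac{a^2|h-\hat h|^2}{2\sigma^2}\Big]\Big\rangle dt+\mathbb E\int\langle\beta_n'(f)\,v\cdot\nabla\chi\rangle\,dt .$$
The stochastic integral has mean zero because $\beta_n'$ is bounded and $\mathcal I<\infty$. The last integrand equals
$$-\langle\beta_n'(f)\nabla u\cdot\nabla\chi\rangle+\int\beta_n(f)(\Delta\chi-x\cdot\nabla\chi)\,p_0 .$$
Its contribution vanishes as $L\to\infty$, since $\beta_n(f)p_0\le C_n(p+p_0)$ and $|\Delta\chi-x\cdot\nabla\chi|\le C1_{|x|\ge L}$.

Now $v\cdot\nabla\log f\le\frac12|\nabla u|^2-\frac12|\nabla\log f|^2$, so Fatou's lemma gives $\mathbb E\int\langle|\nabla\log f|^2\rangle dt<\infty$. Letting $L\to\infty$ and then $n\to\infty$ yields
$$\mathcal K=\mathcal I+\mathbb E\int\langle v\cdot\nabla\log f\rangle\,dt=\mathcal I-\mathcal D+\mathcal W. \qquad ∎$$

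The *maximal power* is
$$P^*(\sigma)=\limsup_{t_f\to\infty}\ \sup\frac{-\mathcal W}{t_f},$$
where the supremum is over admissible protocols of duration $t_f$. An *operating point* is a finite pair $(P,J)$, with $P>0$, that is the limit of $(-\mathcal W/t_f,\ \mathcal I/t_f)$ along admissible protocols with $t_f\to\infty$. Its *efficiency* is $\eta=P/J$, and $\eta\le 1$ by (5). When $P=P^*(\sigma)$ we call it an *efficiency at maximum power* and write $\eta^*$.

**Proposition III.2.** *Let $\sigma\le\sigma'$. For every admissible protocol at noise $\sigma'$ there is one at noise $\sigma$, with unit gain and no seed, that has the same duration and at least the same work output. In particular, $P^*$ is nonincreasing.*

*Proof.* Add a Brownian motion $B'$ to the seed, and feed the given protocol with
$$dZ'=a\,dZ+(\sigma'^2-a^2\sigma^2)^{1/2}dB' .$$
Under $\mathbb Q$, the process $Z'/\sigma'$ is a Brownian motion. Moreover, $dZ=(a\sigma^2/\sigma'^2)\,dZ'+dZ''$, where $Z''$ is Gaussian and independent of $(X_0,B,R,Z')$. Integrating out $Z''$ turns $\Lambda_{t_f}$ into the likelihood of the given protocol. Hence the new protocol is admissible, and $(X,R,Z')$ has its original law.

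The old filter is the conditional expectation of the new one given $R$ and the past of $Z'$. The work $\mathcal W=\mathbb E\iint\nabla(U-\Phi)\cdot(p\nabla U+\nabla p)$ is linear in $p$, with coefficients determined by that same information. It converges absolutely by Proposition III.1, and so it is unchanged.

Finally, by Fubini's theorem, freezing the seed at a suitable value preserves admissibility and does not lower the output. ∎

## IV. A Szilard cycle

We describe three strokes that can be appended to an admissible protocol by Proposition II.1. In each, time runs over $[0,\tau]$ and $p$ denotes the conditional density at the start. When $a=0$, the mass of $\rho$ stays constant, so it suffices to prescribe $p_t$.

*Split.* Suppose $p=\mathcal N(c_j,\varepsilon^2I)$, where $c_j$ is one of $M$ points $c_1,\dots,c_M$ at mutual distances at most $\ell$. Take $a=0$ and
$$p_t=\frac1M\sum_i\mathcal N\big(c_j+\tfrac t\tau(c_i-c_j),\varepsilon^2I\big),\qquad \psi_t=\frac{\varepsilon^2}{t}\log\frac{p_t}{p}.$$
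The function $\psi$ extends smoothly to $t=0$. Its gradient is the average of the velocities $(c_i-c_j)/\tau$, weighted by the densities of the components. It therefore transports $p_t$, and the dissipation is at most $\ell^2/\tau$.

*Hold.* Suppose $p$ is a finite Gaussian mixture. Take $a=1$ and $\psi=0$, so that the potential is $-\log p_t$, as in reversible feedback [20]. This multiplies $\rho$ by $\exp(\sigma^{-2}h\cdot Z_t-t|h|^2/2\sigma^2)$, with $Z$ restarted at zero. The record and the filter then have the same law as for a motionless point $Y\sim p$ observed through $dZ=h(Y)dt+\sigma dV$.

The integrability condition holds because $\nabla\log p_t(Y)=\nabla\log p(Y)+\sigma^{-1}Dh(Y)^{\top}V_t$. There is no dissipation. By Duncan's formula, the stroke adds the mutual information $I(Y;Z)$ to $\mathcal I$.

*Reset.* Let $q=\mathcal N(c,\varepsilon^2I)$, where $c$ is bounded and determined by the past, and suppose $\mathbb E\,\mathrm{KL}(p\|q)<\infty$. Let $p^s$ be the Ornstein–Uhlenbeck flow
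$$\partial_sp^s=\varepsilon^2\nabla\cdot\big(p^s\nabla\log(p^s/q)\big),\qquad p^0=p .$$
The function $H(s)=\mathrm{KL}(p^s\|q)$ satisfies $-H'=\varepsilon^2\int|\nabla\log(p^s/q)|^2p^s$ and $H(s)\le e^{-2s}H(0)$ [21]. Take $a=0$ and
$$p_t=p^s,\qquad e^{-s}=1-t/\tau,\qquad \psi_t=-\varepsilon^2\tau^{-1}e^{s}\log(p^s/q).$$
Since $p$ has a finite first moment, Mehler's formula shows that $p^s/q$ and its $x$-derivatives are $C^1$ in $e^{-s}$ near $e^{-s}=0$, where $p^s/q=1$. Thus $\psi$ is regular and $p_\tau=q$. The dissipation is
$$\frac{\varepsilon^2}{\tau}\,\mathbb E\int_0^\infty e^s(-H')\,ds\le\frac{2\varepsilon^2}{\tau}\,\mathbb E\,\mathrm{KL}(p\|q). \tag{6}$$
The remaining integrability condition follows from $ds/dt\ge1/\tau$ and the finiteness of second moments.

**Proposition IV.1.** *Let $M\ge2$ and $N=\log M$. Suppose that $|c_i-c_j|\le\ell$ and $|h(c_i)-h(c_j)|\ge\Delta>0$ for all $i\ne j$. Then*
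$$P^*(\sigma)\ge\frac{(1-1/M)\,N^2}{(4+2/M)\,\ell^2+160N^2\sigma^2/\Delta^2}. \tag{7}$$

*Proof.* Start from $\mathcal N(c_j,\varepsilon^2I)$ and split for a time $2\ell^2/N$. This dissipates at most $N/2$.

Next hold for a time $\tau=80N\sigma^2/\Delta^2$. Here $Y=c_L+\varepsilon G$, with $L$ uniform and $G$ standard Gaussian. Let $\hat L$ index the point $\tau h(c_i)$ nearest to $Z_\tau$. For $\varepsilon=0$,
$$\mathbb P(\hat L\ne L)\le(M-1)e^{-\tau\Delta^2/8\sigma^2}<M^{-9},$$
and the bound $M^{-9}$ persists for small $\varepsilon$. Fano's inequality gives $I(Y;Z)\ge N-12NM^{-9}$.

Finally, reset to $q=\mathcal N(c_{\hat L},\varepsilon^2I)$ in time $\ell^2/(MN)$. The differential entropy of $Y$ is at least that of $\varepsilon G$. Hence the density $p$ at the end of the hold satisfies
$$2\varepsilon^2\,\mathbb E\,\mathrm{KL}(p\|q)\le2\varepsilon^2I(Y;Z)+\mathbb E|Y-c_{\hat L}|^2\le2\ell^2M^{-9}+O(\varepsilon^2).$$
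By (6), the reset dissipates at most $2NM^{-8}+O(\varepsilon^2)$.

For small $\varepsilon$, each cycle therefore adds at least $(1-1/M)N/2$ to $\mathcal I-\mathcal D$. Repeat the cycle, with one initial reset from $p_0$ and one final reset to $p_0$. Then $\mathcal K=0$, and division by the cycle time gives (7). ∎

Let $\omega(\ell)=\sup_{|x-y|\le\ell}|h(x)-h(y)|$. For $\ell>0$ this function is positive, continuous and nondecreasing, and subadditivity gives $\omega(k\ell)\le2k\,\omega(\ell)$ for $k\ge1$. Define $\ell_\sigma$ by $\ell_\sigma\,\omega(\ell_\sigma)=\sigma$. It is the length that takes as long to resolve as to diffuse across.

**Proposition IV.2.** *There is an absolute constant $c>0$ such that*
$$c\,\ell_\sigma^{-2}\le P^*(\sigma)\le32m\,\ell_\sigma^{-2}. \tag{8}$$
*In particular, $0<P^*(\sigma)<\infty$.*

*Proof.* Write $\ell=\ell_\sigma$ and $\omega=\omega(\ell)$. The lower bound is (7) with $M=2$ and $\Delta=\omega/2$.

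For the upper bound we may assume $a\equiv1$ and $-\mathcal W\ge0$, so that $\mathcal D\le\mathcal I$. On a maximal $\ell$-separated set, $h$ has Lipschitz constant at most $2\omega/\ell$. Kirszbraun's extension theorem and mollification give a smooth $g$ with this Lipschitz bound and $|h-g|\le4\omega$.

Let $S_t$ be the conditional cross-covariance matrix of $g$ and $h$. By (3), $d\hat g=\langle Dg\,v\rangle dt+\sigma^{-2}S\,d\xi$. Computing the mean of the nonnegative quantity $\langle|g|^2\rangle-|\hat g|^2$ at time $t_f$ gives
$$\sigma^{-2}\,\mathbb E\int\operatorname{tr}(SS^\top)\,dt\le\langle|g-\hat g|^2\rangle_0+2\,\mathbb E\int\langle(g-\hat g)\cdot Dg\,v\rangle\,dt .$$
The unbounded test functions are justified by truncation and Doob's inequality, because $\mathbb E\sup|X_t|^2$ and $\mathcal D$ are finite.

Let $\Theta=2\sigma^2\mathcal I/t_f$, which is the time-averaged mean square of $h-\hat h$. Suppose $\Theta\ge64\omega^2$. Then the root mean square of $g-\hat g$ is at most $\frac32\sqrt\Theta$, that of $v$ is at most $\sqrt{\Theta/2}/\sigma$, and the average of $\operatorname{tr}S$ is at least $\Theta/2$. Since $\operatorname{tr}(SS^\top)\ge(\operatorname{tr}S)^2/m$,
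$$\frac{\Theta^2}{4m\sigma^2}\le\frac{3\sqrt2\,\Theta}{\ell^2}+O(1/t_f),$$
which gives $\Theta\le17m\omega^2+O(1/t_f)$. In either case $\Theta\le64m\omega^2$ for large $t_f$, and so $\mathcal I/t_f\le32m/\ell^2$. ∎

## V. Efficiency at maximum power

We first compare engines that follow the same filter at different speeds.

**Proposition V.1.** *At every noise level there is an operating point of maximal power. Let $(P,J)$ be any operating point at noise $\sigma$, and let $\lambda>0$. Then*
$$\boxed{P^*(\sigma/\sqrt\lambda)\ \ge\ P_\lambda:=\lambda J-\lambda^2(J-P)} \tag{9}$$
*Suppose that $P_\lambda>0$, and that either $P=P^*(\sigma)$ or (9) is an equality. Then $(P_\lambda,\lambda J)$ is an operating point at noise $\sigma/\sqrt\lambda$.*

*Remark V.1.* Thermal motion cannot be slowed down, so the new engine does not replay the paths of the particle. It replays the conditional densities, using the potential $\tilde U_t=\lambda U_{\lambda t}-(1-\lambda)\log p_{\lambda t}$.

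*Proof.* Take an admissible protocol at noise $\sigma$. Let $\tilde Z$ be the record at noise $\tilde\sigma=\sigma/\sqrt\lambda$, and put $Z_t=\lambda\tilde Z_{t/\lambda}$. Under $\mathbb Q$, the process $Z/\sigma$ is a standard Brownian motion. Compute the original filter $\rho$ from this $Z$, and set $\tilde\rho_t=\rho_{\lambda t}$. Then
$$d\tilde\rho=-\nabla\cdot(\tilde\rho\,\lambda v_{\lambda t})\,dt+\tilde\sigma^{-2}a_{\lambda t}\,\tilde\rho\,h\cdot d\tilde Z .$$
The field $\lambda v$ is a gradient, and Proposition III.1 supplies the integrability needed in Proposition II.1. We obtain an admissible protocol at noise $\tilde\sigma$, and a change of variables gives
$$(t_f,\ \mathcal I,\ \mathcal D,\ \mathcal K)\longmapsto(t_f/\lambda,\ \mathcal I,\ \lambda\mathcal D,\ \mathcal K). \tag{10}$$
Append a reset to $p_0$ of duration $\sqrt{t_f}$. By (5) and (6), the resulting protocol has output at least
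$$\mathcal I-\lambda\mathcal D-2\mathcal K/\sqrt{t_f}\qquad\text{in time}\qquad t_f/\lambda+\sqrt{t_f}. \tag{11}$$

If the original output is nonnegative, then $\mathcal D+\mathcal K\le\mathcal I$. Taking $\lambda=1/2$ in (11) and using $P^*(\sqrt2\sigma)<\infty$ shows that $\mathcal I/t_f$ stays bounded as $t_f\to\infty$. Every maximizing sequence therefore has a subsequence converging to an operating point.

Now take a sequence that defines $(P,J)$, and pass to a subsequence on which $\mathcal K/t_f\to\kappa\ge0$. Then $\mathcal D/t_f\to J-P-\kappa$, and (11) gives
$$P^*(\sigma/\sqrt\lambda)\ge P_\lambda+\lambda^2\kappa\qquad\text{for all }\lambda>0 .$$
This proves (9). Under either additional hypothesis it also forces $\kappa=0$, and then the protocols (10) converge to $(P_\lambda,\lambda J)$. ∎

The main result follows.

**Proposition V.2.** *For every sensor and noise level, an operating point with efficiency $\eta\le1/2$ satisfies*
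$$\boxed{P\le4\eta(1-\eta)\,P^*(\sigma)} \tag{12}$$
*Consequently, every efficiency at maximum power lies in $[1/2,1]$. Moreover, $P^*$ is locally Lipschitz, and it is differentiable outside a countable set. Wherever it is differentiable, the efficiency at maximum power is unique and*
$$\boxed{\eta^*=\frac2{4-\alpha},\qquad\alpha=-\frac{d\log P^*}{d\log\sigma}} \tag{13}$$

*Remark V.2.* By (12), an engine that delivers a fraction $1-\epsilon$ of the maximal power has efficiency at least $(1-\sqrt\epsilon)/2$.

*Remark V.3.* The fixed-stiffness engine of [1] has efficiency $2/(1+\sqrt{1+\mathrm{SNR}})$, where $\mathrm{SNR}=2/\sigma^2$ in our units. This falls below $1/2$ when $\mathrm{SNR}>8$. The same sensor can then deliver at least $1/(4\eta(1-\eta))$ times as much power. The vanishing efficiency at maximum power is thus caused by the restriction on the trap.

*Proof.* Take $\lambda=1/(2(1-\eta))\le1$. Proposition III.2 and (9) give
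$$P^*(\sigma)\ge P^*(\sigma/\sqrt\lambda)\ge\lambda J-\lambda^2(1-\eta)J=\frac{P}{4\eta(1-\eta)}.$$
This is (12), and it excludes $P=P^*(\sigma)$ when $\eta<1/2$.

Put $G(y)=y^2P^*(\sqrt y)$, and let $(P,J)$ be a point of maximal power at noise $\sigma=\sqrt y$. Taking $\lambda=y/y'$ in (9) gives
$$G(y')\ge y'yJ-y^2(J-P)\qquad\text{for all }y'>0,$$
with equality at $y'=y$. Thus $G$ has a supporting line at every point and is convex, which gives the stated regularity. Where $G$ is differentiable, $G'(y)=yJ$. This reads $J=2P^*+\frac\sigma2\,dP^*/d\sigma$, which is (13). ∎

With few channels, the efficiency cannot stay near $1/2$ over a long range of noise levels.

**Proposition V.3.** *There is an absolute constant $C$ such that, for every sensor with $m$ channels in any dimension, every $\sigma>0$ and every $k>1$,*
$$\boxed{\frac1{\log k}\int_{\sigma/k}^{\sigma}\frac1{\eta^*(\sigma')}\,\frac{d\sigma'}{\sigma'}\le\frac32+\frac{\log(Cm)}{2\log k}} \tag{14}$$
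*The constant $3/2$ cannot be lowered, even for $d=m=1$.*

*Proof.* By (13), the left side equals
$$2-\frac{\log\big(P^*(\sigma/k)/P^*(\sigma)\big)}{2\log k}.$$
Write $\ell=\ell_\sigma$ and $\ell'=\ell_{\sigma/k}\le\ell$. The inequality $\omega(\ell)\le2(\ell/\ell')\,\omega(\ell')$ gives $(\ell/\ell')^2\ge k/2$. By (8), $P^*(\sigma/k)\ge kP^*(\sigma)/(Cm)$, which proves (14).

For $h(x)=x$ we have $\ell_\sigma^2=\sigma$. By (8), the left side then tends to $3/2$ as $k\to\infty$. ∎

### A. Efficiency between two heat baths

Suppose the record is erased in a colder bath, at the Landauer cost $k_BT_c$ per unit of $\mathcal I$ [22]. The engine may lower its gain, and it pays only for the information it records. With $\eta_C=1-T_c/T\in(0,1)$, the net power is
$$P_{\rm net}=P-(1-\eta_C)J .$$
Heat is drawn from the hot bath at rate $P$, so the thermal efficiency is $P_{\rm net}/P$.

**Proposition V.4.** *For every sensor, the maximum of $P_{\rm net}$ over operating points at noise $\sigma$ is $\eta_C^2P^*(\sigma\sqrt{\eta_C})$. At every maximizer,*
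$$\boxed{\frac{P_{\rm net}}P=\frac{\eta_C\eta^*}{1-\eta_C+\eta_C\eta^*}\ \ge\ \frac{\eta_C}{2-\eta_C}} \tag{15}$$
*where $\eta^*$ is an efficiency at maximum power at noise $\sigma\sqrt{\eta_C}$.*

*Remark V.4.* The right side of (15) is the upper bound for low-dissipation heat engines [5]. For the present engines it is a lower bound.

*Proof.* For $\lambda=1/\eta_C$ we have $P_\lambda=P_{\rm net}/\eta_C^2$, so (9) gives the upper bound on $P_{\rm net}$. To attain it, apply Proposition V.1 with $\lambda=\eta_C$ to a point of maximal power at noise $\sigma\sqrt{\eta_C}$.

At any maximizer, (9) is an equality for $\lambda=1/\eta_C$. Hence $(P_{\rm net}/\eta_C^2,\ J/\eta_C)$ is a point of maximal power at noise $\sigma\sqrt{\eta_C}$. Thus $P_{\rm net}=\eta_C\eta^*J$, and (15) follows from $\eta^*\ge1/2$. ∎

## VI. Many-pixel setting

By (13), an efficiency near $1/2$ requires a sensor for which extra precision yields almost no extra power. We construct one from small pixels separated by blind regions.

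Let $d=m=M$ be large, and put $N=\log M$ and $r=N^{-1/6}$. The points $c_i=\sqrt2\,e_i$ are at mutual distance $2$. Let $h_i:\mathbb R^M\to[0,1]$ be smooth and supported in $\{|x-c_i|\le r\}$, with $h_i(c_i)=1$ and $|\nabla h_i|\le2/r$. The sensor is $h=(h_1,\dots,h_M)$. Set $\sigma_1=N^{-5/4}$ and $\sigma_2=N^{-9/8}$, so that $\sigma_2/\sigma_1\to\infty$.

**Proposition VI.1.** *For this sensor, as $M\to\infty$, uniformly in $\sigma\in[\sigma_1,\sigma_2]$,*
$$\boxed{P^*(\sigma)=\frac{N^2}{16}\big(1+O(N^{-1/6})\big)} \tag{16}$$

*Remark VI.1.* A flight to a random pixel in time $\tau$ earns about $N$ and dissipates about $4/\tau$. The maximum of $(N-4/\tau)/\tau$ is $N^2/16$, and at that maximum half of the information is dissipated. The proposition says that no feedback law does asymptotically better, including laws that exploit the steep edges of the pixels.

*Proof.* Since $P^*$ is nonincreasing, it suffices to prove the lower bound at $\sigma_2$ and the upper bound at $\sigma_1$. The lower bound is (7) with $\ell=2$, $\Delta^2=2$ and $N^2\sigma_2^2=N^{-1/4}$.

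For the upper bound, let $\sigma=\sigma_1$ and consider any admissible protocol with $a\equiv1$. We construct a bounded convex function of the filter whose Itô correction accounts for the information.

Choose smooth $\phi_i:\mathbb R^M\to[0,1]$, equal to one on $\{|x-c_i|\le r\}$ and supported in the open unit ball about $c_i$, with $|\nabla\phi_i|\le1/(1-2r)$. These unit balls are disjoint. Put $\delta=1/M$, $A=N^{2/3}$ and
$$w_i=\langle\phi_i\rangle,\qquad\mu_i=\langle h_i\rangle,\qquad y_i=\frac{\mu_i}{w_i+\delta}.$$
Then $0\le\mu_i\le w_i$, $\sum_iw_i\le1$ and $0\le y_i\le1$. Define
$$F=\sum_i\Big(f(w_i)+\frac{A\mu_i^2}{w_i+\delta}\Big),\qquad f''(w)=\frac1{(w+\delta)(1-w+\sigma^2)},\qquad f'(0)=-f'(1).$$
On $[0,1]$ we have $|f'|\le b/2$, where
$$b=\int_0^1f''\le\log(1+M)+\log(1+\sigma^{-2})=N+O(\log N).$$

By (3), the first-order part of the drift of $F$ is
$$\Big\langle v\cdot\sum_i\big[(f'(w_i)-Ay_i^2)\nabla\phi_i+2Ay_i\nabla h_i\big]\Big\rangle .$$
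The supports are disjoint, so this is at least $-\Gamma\langle|v|\rangle\ge-\langle|v|^2\rangle-\Gamma^2/4$, where
$$\Gamma=\frac{b/2+A}{1-2r}+\frac{4A}r\le\frac N2\big(1+O(N^{-1/6})\big).$$

For the Itô correction, note that the quadratic variation of $\langle\phi\rangle$ grows at rate $\sigma^{-2}\sum_k\operatorname{Cov}(\phi,h_k)^2$, with covariances taken under $p_t$. Also, $\operatorname{Cov}(\phi_i,h_i)=\mu_i(1-w_i)$, and the Hessian of $\mu^2/(w+\delta)$ is the form $2(d\mu-y\,dw)^2/(w+\delta)$. Keeping only the channel $k=i$ in the $i$th term, the correction is at least
$$\frac1{2\sigma^2}\sum_i\Big[f''(w_i)\mu_i^2(1-w_i)^2+\frac{2AC_i^2}{w_i+\delta}\Big],\qquad C_i=\operatorname{Var}(h_i)-y_i\mu_i(1-w_i).$$
The two terms in brackets satisfy
$$f''(w_i)\mu_i^2(1-w_i)^2=y_i\mu_i\frac{(1-w_i)^2}{1-w_i+\sigma^2}\ge y_i\mu_i(1-w_i)-\sigma^2w_i,$$
$$\frac{2AC_i^2}{w_i+\delta}\ge C_i-\frac{w_i+\delta}{8A}.$$
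Summing over $i$, the correction is at least
$$\frac{\langle|h-\hat h|^2\rangle}{2\sigma^2}-\frac12-\frac1{8A\sigma^2}.$$

The function $F$ and the integrand of its martingale part are bounded independently of the protocol. Taking expectations gives
$$-\mathcal W\le\mathcal I-\mathcal D\le t_f\Big(\frac{\Gamma^2}4+\frac12+\frac1{8A\sigma^2}\Big)+2\sup|F| .$$
Since $1/(A\sigma^2)=N^{11/6}$, letting $t_f\to\infty$ proves the upper bound. ∎

**Proposition VI.2.** *For every $\eta\in(1/2,1)$ there are a pixel sensor and a noise level at which every point of maximal power has efficiency $\eta$. For every $\eta\in(0,1/2]$, pixel sensors have operating points of efficiency $\eta$ with $P/P^*\to4\eta(1-\eta)$ as $M\to\infty$.*

*Remark VI.2.* Thus the constant $1/2$, the whole curve (12) and the lower bound (15) are optimal among bounds independent of the dimensions $d$ and $m$.

*Proof.* For the first assertion, put $\alpha=4-2/\eta\in(0,2)$ and consider the continuous function $\sigma^\alpha P^*(\sigma)$. By (16), it is larger at $\sigma_2$ than at $\sigma_1$ when $M$ is large. It tends to zero as $\sigma\to\infty$, because $|h|\le1$ implies $P^*\le1/(2\sigma^2)$. It therefore has a local maximum at some $\sigma_0>\sigma_1$.

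Let $(P,J)$ be any point of maximal power at $\sigma_0$. For $\lambda$ near one,
$$\lambda J-\lambda^2(J-P)\le P^*(\sigma_0/\sqrt\lambda)\le\lambda^{\alpha/2}P,$$
with equality at $\lambda=1$. The derivatives of the outer expressions must agree there. Hence $2P-J=\alpha P/2$, that is, $P/J=\eta$.

For the second assertion, let $(P,J)$ be a point of maximal power at $\sigma_2$, with efficiency $\eta_M\ge1/2$. For fixed $\lambda>1$, (9) and (16) give
$$1+o(1)\ge\lambda^2-\lambda(\lambda-1)/\eta_M .$$
Thus $\limsup\eta_M\le\lambda/(\lambda+1)$, and letting $\lambda\downarrow1$ shows that $\eta_M\to1/2$.

Now apply Proposition V.1 with $\lambda=(1-\eta)/(1-\eta_M)\ge1$. It gives an operating point with efficiency $\eta$ and power
$$\frac{\eta(1-\eta)}{\eta_M(1-\eta_M)}\,P^*(\sigma_2).$$
Its noise level $\sigma_2/\sqrt\lambda$ lies in $[\sigma_1,\sigma_2]$ for large $M$, and (16) completes the proof. ∎

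## VII. Concluding remarks

When the potential is unrestricted, no sensor in our class can force an overdamped engine at maximum steady-state power to waste more than half of its information. The fraction wasted is determined by how much power a slightly better sensor would add.

The examples that approach $1/2$ use many dimensions and many channels. We have not determined the best pointwise constant for a scalar sensor on the line. Proposition V.3 suggests $2/3$, but proves this only on average over noise levels. By (13), the pointwise statement amounts to $\sigma P^*(\sigma)$ being nonincreasing. We also leave open whether the endpoints $1/2$ and $1$ are attained by smooth sensors, and whether a similar bound holds for underdamped particles, to which the change of speed (10) does not directly apply.
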